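# BIASED SAMPLE AVERAGES LOCATE A NONDEGENERATE MINIMUM AT THE MINIMAX RATE, UP TO A LOGARITHM, OVER CONVEX CLASSES OF DENSITIES

Claude

*Autonomous unpublished manuscript*

The goal function of a stochastic programming problem has the form $H_P(x)=E_Pf(x,\xi)$, where $x\in R^n$ and $P$ is the distribution of $\xi$. A probability function is obtained when $f$ is an indicator. Often one knows only that $P$ belongs to a class $\mathcal P$, described for example by moment bounds, given marginals, or smoothness or monotonicity of the density. Such classes are convex. Given independent realizations $\xi_1,\dots,\xi_k$, one replaces $H_P$ by a sample average

$$h(x)=\frac1k\sum_{i=1}^k\varphi(x,\xi_i).$$

The choice $\varphi=f$ is unbiased, but it need not be the best.

Tamm [1] bounded the distance between the minimizers of $H_P$ and of a smooth biased estimate, having in mind kernel estimates of probability functions. Bias can improve the order of this distance. For probability functions the unbiased estimate typically gives the rate $k^{-1/3}$ [2], while kernel smoothing gives faster rates, which are minimax in the binary choice model [3]. Good choices of $\varphi$ are also known for location, mean and regression problems [4–6]. Each of these constructions is designed for its own model.

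General results are of two kinds. Over a convex class, a single *linear* functional is estimated at the minimax rate by a biased sample average [7, 8]. Nonlinear quantities can be estimated by combining tests between convex hypotheses [7, 9, 10]. In those methods each pair of candidates has its own statistic, and these statistics need not be differences of values of one function. Requiring one goal function can increase the asymptotic variance [11], and the unbiased sample average can be far from optimal in finite samples [12]. I know of no general result on the rate attainable with the best $\varphi$.

This paper determines that rate up to a logarithm, for dominated convex classes with uniformly quadratic growth at the minimum and a bounded set of solutions. The function $f$ is arbitrary. The accuracy of $h$ is measured by the radius, about the true solution $x^*$, of the set where $h\leqslant h(x^*)$. In fixed dimension, some sample average is always within a logarithmic factor of the best of all estimators. Under additional smoothness and interiority conditions it can be chosen smooth and close to $H_P$ in its first two derivatives, as [1] requires, and then no logarithm is lost for $n=1$. For every $n\geqslant2$ there is a class on which stochastic approximation has error of order $k^{-1/2}$, while every sample average loses a factor of order $\sqrt n\log k$ for large $k$.

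Throughout, all distributions have densities with respect to one $\sigma$-finite measure, and functions of $\xi$ are measurable. The Hellinger distance is $d(P,Q)=\|\sqrt p-\sqrt q\|_2$. Its square is jointly convex and is bounded above by $\|p-q\|_1$ and by the Kullback divergence $\mathrm{KL}$. We write $U_r=\{x:\|x\|\leqslant r\}$, and $C$ denotes absolute constants.

Three lemmas are needed. They adapt known arguments: the first that of [13], the second those of [7, 8], and the third those of [14, 15].

**Lemma 1.** a) *If $\psi$ is bounded and $E_Q\psi>0$ whenever $d(P,Q)\leqslant\delta$, then $P\{\sum_i\psi(\xi_i)\leqslant0\}\leqslant e^{-k\delta^2}$.*

b) *If $d(P,Q)\leqslant\lambda\delta$ with $\lambda\geqslant1$, then $P$ and $Q$ are joined by a chain of their mixtures having at most $3\lambda$ steps, each of length at most $\delta$.*

Proof. a) Let the event have probability $\pi>0$, and let $Q$ be the conditional distribution of $\xi_1$ given this event. By symmetry $E_Q\psi\leqslant0$, so $d(P,Q)>\delta$. Superadditivity of the divergence from a product measure gives $\log(1/\pi)\geqslant k\,\mathrm{KL}(Q\|P)\geqslant k\delta^2$.

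b) For $p_\theta=p\cos^2\theta+q\sin^2\theta$, the Cauchy inequality gives $|\partial_\theta\sqrt{p_\theta}|\leqslant|\sqrt p-\sqrt q|$. Divide $[0,\pi/2]$ into $\lceil\pi\lambda/2\rceil$ equal parts. ∎

**Lemma 2.** *Let $l$ be an affine functional on a convex class $\mathcal P$, and let $b,\delta>0$. Suppose $|l(P)-l(P')|\leqslant b$ whenever $d(P,P')\leqslant3\delta$. Then there is a bounded $\psi$ with $|E_Q\psi-l(P)|\leqslant b$ whenever $P\in\mathcal P$ and $d(P,Q)\leqslant\delta$.*

Proof. The pairs $(Q,l(P))$ in question form a convex set $K\subset L^1\times R$. By the hypothesis, $(0,2b)$ lies outside the closure of $K-K$. A strictly separating functional has a positive coefficient at the last coordinate, since $0\in K-K$. Dividing by it, we obtain a bounded $\psi$ such that $l(P)-E_Q\psi$ has oscillation at most $2b$ on $K$. Add a suitable constant to $\psi$. ∎

A *hierarchy* on a finite set $Y\subset R^n$ is a tree of subsets. Its root is $Y$, its leaves are the single points, and the children of each set partition that set. It is *binary* if every set that is not a leaf has two children. For a set $V\ne Y$ of the tree, let $V^+$ be its parent and $r_V=\operatorname{diam}V^+$. Put

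$$D(x,y)=\sum\{r_V:\ V\text{ contains exactly one of }x,y\}.$$

**Lemma 3.** *Let the distances between distinct points of $Y$ lie in $[s,R]$. There is a random hierarchy with*
$$ED(x,y)\leqslant C\sqrt n\,\log(2+R/s)\,\|x-y\|,\qquad x,y\in Y.$$
*There is a random binary hierarchy satisfying the same bound with $n^{3/2}$ in place of $\sqrt n$.*

Proof. Put $r_j=2^{-j}R$. For each $j\geqslant1$ draw independent uniform centres in a large ball, and assign each point of $Y$ to the first centre within distance $r_j/2$. The probability of separating $x$ and $y$ is the volume of the symmetric difference of the two balls of radius $r_j/2$ about them, divided by the volume of their union. This is at most $C\sqrt n\|x-y\|/r_j$.

Take a maximal $r_j$-separated subset of $Y$. Attach each cell to a point of this subset within distance $r_j$ of the cell, and merge cells attached to the same point. The merged cells have diameter at most $4r_j$. Let level $j$ be the common refinement of the first $j$ merged partitions. Stop when $4r_j<s$, and omit repeated sets.

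Level $j$ separates $x$ and $y$ with probability at most $2C\sqrt n\|x-y\|/r_j$, and then it contributes at most $16r_j$ to $D(x,y)$. This proves the first bound. By comparison of volumes, each set has at most $21^n$ children. It can therefore be split into them by at most $5n$ rounds of halving, which proves the second bound. ∎

Consider now, on a set $X\subset R^n$ which may be the whole space, the problems

$$\min_{x\in X}H_P(x)\tag{1}$$

and

$$\min_{x\in X}h(x).\tag{2}$$

The basic conditions are the following.

1. The class $\mathcal P$ is convex.
2. For every $P\in\mathcal P$ the problem (1) has a solution $x^*=x^*(P)$, and with fixed constants $0<m\leqslant M$,
$$m\|x-x^*\|^2\leqslant H_P(x)-H_P(x^*)\leqslant M\|x-x^*\|^2,\qquad x\in X.$$
3. The set $X^*=\{x^*(P):P\in\mathcal P\}$ has more than one point and has diameter at most $R$.

For a smooth estimate we use two more.

4. The set $X$ is convex, $H_P'(x^*)=0$, $2mI\preceq H_P''\preceq2MI$, and $H''_P$ is Lipschitz with a fixed constant $L$.
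5. The set $X^*$ contains a ball, which we normalize to be $U_3$.

Fix an integer $t$ with $3\leqslant t\leqslant k$. The *minimax accuracy* $\varepsilon^*$ is the infimum of those $\varepsilon$ for which some estimator $\hat x$, of any kind, satisfies $P\{\|\hat x-x^*(P)\|<\varepsilon\}\geqslant1-e^{-t}$ for all $P\in\mathcal P$. We say that *$\varphi$ has accuracy $\varepsilon$* if, for all $P\in\mathcal P$,

$$P\{h(x)>h(x^*)\text{ for all }x\in X\text{ with }\|x-x^*\|\geqslant\varepsilon\}\geqslant1-e^{-t}.\tag{3}$$

On this event every solution of (2) is within $\varepsilon$ of $x^*$.

Property (3) is what the usual rate theorems for M-estimators establish [16, Section 3.2]. Suppose that $X$ is convex, $m'I\preceq h''\preceq M'I$, and $h$ has an interior minimizer $\hat x$. Then the set $\{h\leqslant h(x^*)\}$ lies within $(1+\sqrt{M'/m'})\|\hat x-x^*\|$ of $x^*$. For well-conditioned estimates, (3) thus measures the error of the minimizer up to a constant. Some requirement of this kind is needed, since an irregular $\varphi$ could store the sample in the distant digits of its exact minimizer.

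Finally put

$$\omega(u)=\sup\{\|x^*(P)-x^*(Q)\|:\ P,Q\in\mathcal P,\ d(P,Q)\leqslant u\},\qquad\delta=\sqrt{t/k},\qquad\omega=\omega(\delta).$$

**Theorem.**

1) *Under conditions 1–3 we have $0<\omega\leqslant12\varepsilon^*$. If $t\geqslant n$, there is a bounded $\varphi$, depending on $f,\mathcal P,k,t$, for which* (2) *always has a solution and which has accuracy*

$$C(M/m)^3\,n^{3/2}\,\varepsilon^*\log(2+R/\varepsilon^*).$$

2) *Assume conditions 1–5, $t\geqslant n$, and $\omega\leqslant\omega_0(n,m,M,R,L)$. Put*

$$\eta=C_1\,\omega\,\bigl(1+\sqrt{n-1}\,\log(1/\omega)\bigr),$$

*where $C_1$ depends only on $m,M,R$. There is a $\varphi$, infinitely differentiable in $x\in U_1$, such that*

$$\|E_Ph'(x)-H_P'(x)\|\leqslant\eta,\qquad\|E_Ph''(x)-H_P''(x)\|\leqslant m$$

*for all $P\in\mathcal P$ and $x\in U_1$. If $x^*(P)\in U_{1/2}$, then with probability at least $1-e^{-t}$ we have $h''\succeq mI$ on $U_1$, and all points of $U_1$ with $h(x)\leqslant h(x^*)$ lie within $2\eta/m$ of $x^*$. In particular, so does the unique minimizer of $h$ in $U_1$.*

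3) *For every $n\geqslant2$ there are $f$ and $\mathcal P$ satisfying conditions 1–5, with absolute constants $m,M,R,L$, such that $\varepsilon^*\leqslant C\sqrt{t/k}$, while for $t\geqslant3$ and $k\geqslant k_0(n,t)$ no function $\varphi$ has accuracy*

$$\frac{\sqrt n\,\log k}{2000}\sqrt{t/k}.\tag{4}$$

*This remains true if* (3) *is required only for $x^*(P)\in U_{1/2}$ and $x\in U_1$.*

Thus for $n\geqslant2$ the logarithm in statement 1 cannot be improved. In statement 2 the factor $\sqrt n$ cannot be improved either. The power $n^{3/2}$ in statement 1 is not claimed to be sharp.

**Proof.** Lemma 1b and the convexity of $\mathcal P$ give

$$\omega(\lambda u)\leqslant3\lambda\,\omega(u),\qquad\lambda\geqslant1.\tag{5}$$

Hence $\omega>0$ by condition 3. If $d(P,Q)\leqslant\delta/2$, the two error probabilities of any test between $P$ and $Q$ have sum at least

$$\tfrac12\bigl(1-d(P,Q)^2/2\bigr)^{2k}\geqslant\tfrac12e^{-t/2}>2e^{-t}.$$

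Therefore $\varepsilon^*\geqslant\omega(\delta/2)/2\geqslant\omega/12$. This is Le Cam's two-point bound.

*The first statement.* Put $\kappa=\sqrt{M/m}$. We use two properties of mixtures.

(A) If the solutions for finitely many $P_i\in\mathcal P$ lie within $r$ of $y\in X$, then the solution for any mixture $P$ of them lies within $\kappa r$ of $y$.

Indeed, $H_P(y)-\min H_P$ is convex in $P$, so it is at most $Mr^2$.

(B) Let $P,P',P_0\in\mathcal P$, $\|x^*(P)-x^*(P_0)\|\leqslant r$, and $\omega(d(P,P'))\leqslant w$ with $w>0$. Then $\Delta=H_{P'}-H_P$ satisfies

$$\bigl|\Delta\bigl(x^*(\tfrac13P+\tfrac23P_0)\bigr)-\Delta(x^*(P))\bigr|\leqslant12Mw(\kappa r+w).$$

To prove (B), let $x_u$ minimize $F_u=uH_P+(1-u)H_{P_0}$, and put $q(u)=(H_P-H_{P_0})(x_u)$. Adding the lower bounds of condition 2 for $F_u$ and $F_v$ gives

$$2m\|x_u-x_v\|^2\leqslant(v-u)(q(u)-q(v)),\qquad u<v.$$

So $q$ is nonincreasing, and $q(0)-q(1)\leqslant2Mr^2$. It follows that $u\mapsto x_u$ is continuous and, by the Cauchy inequality, has length at most $\kappa r$.

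Divide its part over $[1/3,1]$ into at most $\kappa r/w+1$ arcs of length at most $w$. Let $x_u,x_v$ be the ends of one arc. The function $F_u+u\Delta$ corresponds to $uP'+(1-u)P_0$, so its minimizer is within $w$ of $x_u$. Its increment from $x_u$ to $x_v$ thus lies in $[-Mw^2,4Mw^2]$, and that of $F_u$ lies in $[0,Mw^2]$. Hence $|\Delta(x_v)-\Delta(x_u)|\leqslant12Mw^2$. Summation proves (B).

Let $J=Cn^{3/2}\log(2+R/\omega)\geqslant1$, with $C$ at least the constant of Lemma 3, and put

$$s=6000\,\kappa^4J\omega.$$

Let $Y$ be a maximal $s$-separated subset of $X^*$. For $y\in Y$, let $\mathcal P_y$ be the convex hull of the $P\in\mathcal P$ with $\|x^*(P)-y\|\leqslant s$. Call an ordered pair $(x,y)$ of points of $Y$ *distant* if $\|x-y\|\geqslant8\kappa^2s$. For such a pair define the convex set

$$\mathcal Q_{xy}=\{Q:\ d(P,Q)^2\leqslant\delta^2\|x-y\|/s\ \text{ for some }P\in\mathcal P_y\}.$$

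We claim that there are bounded functions $\varphi(y,\cdot)$, $y\in Y$, with

$$E_Q[\varphi(x,\xi)-\varphi(y,\xi)]>0\quad\text{for all distant }(x,y)\text{ and all }Q\in\mathcal Q_{xy}.\tag{6}$$

Suppose not. Consider the vectors in $(L^1)^Y$ having an element $Q\in\mathcal Q_{xy}$ at the place $x$, $-Q$ at the place $y$, and zeros elsewhere. By the separation theorem, zero lies in their closed convex hull. Passing to a subsequence along which the total weights of the pairs converge, we obtain fixed probability weights $\alpha_{xy}$ on the distant pairs with the following property. For suitable $Q_{xy}\in\mathcal Q_{xy}$, all the differences

$$\sum_{x\in V,\,y\notin V}\alpha_{xy}Q_{xy}-\sum_{x\notin V,\,y\in V}\alpha_{xy}Q_{xy},\qquad V\subset Y,\tag{7}$$

are as small in $L^1$ as we wish.

In particular the two sums in (7) have the same mass $\alpha_V$. Fix the $Q_{xy}$ so that, whenever $\alpha_V>0$, the two normalized sums are at Hellinger distance at most $\delta$. Let $P_{xy}\in\mathcal P_y$ correspond to $Q_{xy}$. For $\alpha_V>0$ put

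$$P_V'=\frac1{\alpha_V}\sum_{x\in V,\,y\notin V}\alpha_{xy}P_{xy},\qquad P_V=\frac1{\alpha_V}\sum_{x\notin V,\,y\in V}\alpha_{xy}P_{xy},\qquad\lambda_V^2=\frac1{\alpha_V}{\sum}'\alpha_{xy}\frac{\|x-y\|}s.$$

The last sum runs over the pairs with exactly one point in $V$. Then $\lambda_V\geqslant1$, and the convexity of $d^2$ gives $d(P_V,P_V')\leqslant3\lambda_V\delta$. By (5),

$$\omega(d(P_V,P_V'))\leqslant w_V:=9\lambda_V\omega.$$

For nonempty $V$ with $\alpha_V=0$, let $P_V$ be any member of $\mathcal P$ whose solution is in $V$.

Take a binary hierarchy on $Y$. If $V$ has children $V_1,V_2$, put $z_V=x^*\bigl((P_V+P_{V_1}+P_{V_2})/3\bigr)$. For a leaf put $z_{\{y\}}=x^*(P_{\{y\}})$. With $\Delta_V=H_{P_V'}-H_{P_V}$, telescoping along the paths to the root gives

$$\sum_{x,y}\alpha_{xy}\bigl[H_{P_{xy}}(z_{\{x\}})-H_{P_{xy}}(z_{\{y\}})\bigr]=\sum_{V:\,\alpha_V>0}\alpha_V\bigl[\Delta_V(z_V)-\Delta_V(z_{V^+})\bigr].\tag{8}$$

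Write $\mathcal E=\sum\alpha_{xy}\|x-y\|^2>0$. By (A), the points $x^*(P_{xy})$ and $z_{\{y\}}$ are within $\kappa s$ of $y$, and $z_{\{x\}}$ is within $\kappa s$ of $x$. Each bracket on the left of (8) is therefore at least

$$m(\|x-y\|-2\kappa s)^2-4M\kappa^2s^2\geqslant\tfrac m2\|x-y\|^2.$$

So the left side is at least $m\mathcal E/2$.

On the right, both $z_V$ and $z_{V^+}$ have the form $x^*(\frac13P_V+\frac23P_0)$. In each case $P_V$ and $P_0$ are mixtures of distributions whose solutions lie within $r_V+s\leqslant2r_V$ of a fixed point of $V^+$. By (A), we may apply (B) with $r=4\kappa r_V$. Since $\omega\leqslant s\leqslant r_V$,

$$|\Delta_V(z_V)-\Delta_V(z_{V^+})|\leqslant24Mw_V(4\kappa^2r_V+w_V)\leqslant2808\,M\kappa^2\omega\,\lambda_V^2r_V.$$

Moreover,

$$\sum_V\alpha_V\lambda_V^2r_V=\frac1s\sum_{x,y}\alpha_{xy}\|x-y\|\,D(x,y).$$

By Lemma 3 this is at most $J\mathcal E/s$ for some binary hierarchy. The right side of (8) is then at most $\frac{2808}{6000}m\mathcal E<m\mathcal E/2$. This contradiction proves (6).

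If $x\in X$ is within $s$ of $Y$, let $\varphi(x,\cdot)$ be the function attached to a nearest point of $Y$. For all other $x$,let it be a constant larger than all these functions. Then $h$ takes finitely many values, so (2) is solvable.

Fix $P\in\mathcal P$, and let $y$ be the point of $Y$ attached to $x^*(P)$. At most $(2j+3)^n$ points of $Y$ lie within $(j+1)s$ of $y$. By (6) and Lemma 1a, the probability that $h(x)\leqslant h(y)$ for some $x\in Y$ distant from $y$ is at most

$$\sum_{j\geqslant8}(2j+3)^ne^{-tj}\leqslant\Bigl(\sum_{j\geqslant8}(2j+3)e^{-j}\Bigr)^t\leqslant e^{-t}.$$

Hence $\varphi$ has accuracy $10\kappa^2s$. Since $u\log(2+R/u)$ increases and $\omega\leqslant12\varepsilon^*$, the first statement follows.

*The second statement.* We first show that a bound on the modulus of the solution gives one for the gradient.

Let $x\in U_2$. For each unit vector $e$, some $P_0\in\mathcal P$ has solution $x-e$, and then $e^{\mathrm T}H'_{P_0}(x)\geqslant2m$. The convex set $\{H'_{P_0}(x):P_0\in\mathcal P\}$ therefore contains $U_m$. It is contained in $U_{2MR}$. Put $\theta=m/(m+2MR)$. Given $P$, we can choose $P_0$ so that $x$ is the solution for $\theta P+(1-\theta)P_0$.

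If $P'\in\mathcal P$ and $d(P,P')\leqslant6\delta$, the solution for $\theta P'+(1-\theta)P_0$ is within $18\omega$ of $x$, by (5). Consequently

$$\|H'_{P'}(x)-H'_P(x)\|\leqslant b:=36M\omega/\theta.$$

Lemma 2 now gives, for all $a,a'\in U_2$, bounded functions $\psi_{aa'}$ with

$$|E_Q\psi_{aa'}-H_P(a)+H_P(a')|\leqslant b\|a-a'\|\quad\text{if }P\in\mathcal P,\ d(P,Q)\leqslant2\delta.$$

We combine them by averaging over random partitions, a device used for Lipschitz extension in [17]. Let $Y$ now be a maximal $s$-separated subset of $U_2$, with $s=\omega^2$. In the first random hierarchy of Lemma 3 choose a point $a(V)$ in each set $V$, and put

$$\varphi_0(y,\xi)=E\sum_{V\ni y,\ V\ne Y}\psi_{a(V)a(V^+)}(\xi),$$

where the expectation is over the hierarchy. For $n=1$, instead sum the functions $\psi$ of consecutive points, from the left end of $Y$ up to $y$.

In a difference $\varphi_0(x,\cdot)-\varphi_0(y,\cdot)$ the common terms cancel. Thus, whenever $d(P,Q)\leqslant2\delta$, the error $E_Q\varphi_0(\cdot,\xi)-H_P$ is Lipschitz on $Y$ with constant

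$$b_1=C(b+\omega)\bigl(1+\sqrt{n-1}\log(1/\omega)\bigr).$$

Extend $\varphi_0$ to $U_2$ by nearest points. Let $\varphi$ be its convolution in $x$ with a fixed smooth symmetric probability density, rescaled to have support in $U_\ell$, where $\ell=\omega^{2/3}$.

Suppose a function on $Y$ differs from $H_P$ by a $b'$-Lipschitz function, where $b'\leqslant1$. Its extension by nearest points equals $H_P$, plus a $b'$-Lipschitz function on $U_2$, plus a uniform error $O(s)$. Its convolution $F$ therefore satisfies, on $U_1$,

$$\|F'-H_P'\|\leqslant b'+O(s/\ell+\ell^2),\qquad\|F''-H_P''\|=O(b'/\ell+s/\ell^2+\ell).\tag{9}$$

The constants here depend on $n,m,M,R,L$. For small $\omega$, and $d(P,Q)\leqslant2\delta$, this gives

$$\|E_Q\varphi'_x-H'_P\|\leqslant2b_1,\qquad\|E_Q\varphi''_{xx}-H''_P\|\leqslant m.$$

Taking $Q=P$ proves the bias bounds with $\eta=6b_1$. Applying Lemma 1a along a $1/2$-net of at most $5^n$ unit vectors gives

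$$P\{\|h'(x^*)\|>\eta\}\leqslant5^ne^{-4t}\leqslant\tfrac12e^{-t}.$$

For the Hessian put $\lambda=\log(5/s)$, so that $|Y|\leqslant e^{n\lambda}$. If $d(P,Q)^2\leqslant4\lambda\delta^2$, then $P+(Q-P)/\lambda$ is within $2\delta$ of $P$. By linearity the error for $Q$ has Lipschitz constant less than $2\lambda b_1$ on $Y$. By Lemma 1a the sample error is $2\lambda b_1$-Lipschitz on $Y$, except with probability at most

$$|Y|^2e^{-4\lambda t}\leqslant\tfrac12e^{-t}.$$

For small $\omega$, (9) then gives $\|h''-H_P''\|\leqslant m$ on $U_1$. Outside the two exceptional events,

$$h(x)-h(x^*)\geqslant\tfrac m2\|x-x^*\|^2-\eta\|x-x^*\|,\qquad x\in U_1,$$

and the second statement follows.

*The third statement.* The obstruction is related to the absence of a bounded projection onto gradients in the uniform norm [18]; see also [19]. Here $\varphi$ is not assumed to be linear in any sense, continuous, or close to $f$. The required structure will be derived from (3).

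Put $M=10^4$ and $X=U_4$. An observation $\xi$ is a smooth vector field on $X$ with $\|\xi(x)\|\leqslant24M$. The sample space consists of the affine fields with rational coefficients that satisfy this bound, together with the countably many fields used below for all integers $k,t$. Put

$$f(x,\xi)=\int_0^1x^{\mathrm T}\xi(ux)\,du.$$

Let $\mathcal P$ consist of the finitely supported distributions whose mean field is a gradient $H'$, where

$$I\preceq H''\preceq2MI,\qquad H''\text{ is 1-Lipschitz},\qquad\|H'(0)\|\leqslant3.$$

Then $H_P=H-H(0)$, $X^*=U_3$, and conditions 1–5 hold.

Each observation supplies a bounded unbiased estimate of the gradient. The projected stochastic gradient method therefore has mean square error at most $C/k$. Running it on a number of blocks proportional to $t$ and selecting the most central result gives $\varepsilon^*\leqslant C\sqrt{t/k}$ [20].

Let $\varepsilon$ be the number (4), and suppose that $\varphi$ satisfies the restricted form of (3). Below, $n$ and $t$ are fixed and $k\to\infty$. All estimates are uniform in $\varphi$.

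*Step 1. An inequality for pairs of points.* Suppose all atoms of $P$ have mass at least a positive constant depending on $n$. Let $\psi$ have standard deviation $\sigma$. If $P\{\sum\psi(\xi_i)\leqslant0\}\leqslant e^{-t}$ and $k$ is large, then

$$E_P\psi>\delta\sigma/2.\tag{10}$$

For $\sigma=0$ this is immediate. Otherwise it follows from the Berry–Esseen theorem, since the standardized third absolute moment is bounded and $\Phi(-\sqrt t/2)>e^{-t}$. Here $\Phi$ is the normal distribution function.

Let $B$ be a rational symmetric matrix with $I\preceq B\preceq2MI$, and let $\|c\|\leqslant1/(2n)$. Let $\nu$ be uniform on a list of at most $2^{n+1}$ fields bounded by 1. Define $P(B,c,\nu)$ as follows:

- with probability $1/3$ the observation is the field $3Bx$;
- with probability $\frac13\bigl(\frac1{2n}\pm\frac{c_i}2\bigr)$ it is the constant field $\mp3\mathbf e_i$, where $\mathbf e_1,\dots,\mathbf e_n$ are the coordinate vectors;
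- with probability $1/3$ it is $3G$, where $G$ has distribution $\nu$.

Its mean field is $Bx-c+E_\nu G(x)$. Introduce

$$\gamma_G(x)=\tfrac13\bigl(\varphi(x,3G)-\varphi(x,-3G)\bigr),\qquad T(x)=\tfrac12\bigl(\gamma_{\mathbf e_1}(x),\dots,\gamma_{\mathbf e_n}(x)\bigr).$$

The expectation of $\varphi(x,\xi)$ depends on $c$ only through the term $-c^{\mathrm T}T(x)$.

Put $\rho=1/(12Mn)$. Take $x,y\in U_{3\rho}$ with $\|x-y\|\geqslant\varepsilon$, and write $[F]=F(x)-F(y)$. Suppose that $E_\nu G=g'$. We consider either $g=0$, or $B=2I$ with the first three derivatives of $g$ uniformly $o(1)$. Let $\nu^-$ be the distribution of $-G$. The distributions

$$P(B,\,By+g'(y),\,\nu)\qquad\text{and}\qquad P(B,\,Bx-g'(x),\,\nu^-)$$

belong to $\mathcal P$ and have solutions $y$ and $x$ respectively. Apply (10) to $[\varphi]$ under the first and to $-[\varphi]$ under the second. Adding the results gives

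$$(x-y)^{\mathrm T}B[T]-(g'(x)+g'(y))^{\mathrm T}[T]+E_\nu[\gamma_G]>\delta\sigma/2,\tag{11}$$

where $\sigma$ is the standard deviation of $[\varphi]$ under the first distribution.

First let $\nu$ be concentrated at zero. Then $(x-y)^{\mathrm T}B[T]>0$, so $[T]\ne0$. Approximate $B=MI+(M-1)B_1$ by admissible rational matrices, where $B_1$ is a reflection taking the direction of $x-y$ to that of $-[T]$. We obtain

$$\angle(x-y,[T])\leqslant\arccos(1-1/M)<0.82^\circ.\tag{12}$$

Next take $B=2I$, and put $S=2(x-y)^{\mathrm T}[T]>0$. If $\nu$ is uniform on $G,-G$, the atoms $\pm3G$ have mass at least $1/6$ each. Hence $\sigma^2\geqslant\frac34[\gamma_G]^2$, and (11) gives

$$|[\gamma_G]|\leqslant3S/\delta.\tag{13}$$

For general $\nu$ as above it gives

$$E_\nu[\gamma_G]\geqslant(g'(x)+g'(y))^{\mathrm T}[T]-S.\tag{14}$$

*Step 2. Averages of $S$.* Maps satisfying a cone condition distort ratios of distances boundedly [21]. We need only the following elementary case. A triangle with sides at most $5\rho$ and area at least $\rho^2/2$ has all angles in $[2.29^\circ,177.71^\circ]$. If its vertices lie in $U_{3\rho}$, then by (12) the map $T$ changes each angle by less than $1.64^\circ$. By the sine theorem, the three sides of the image are comparable up to an absolute factor.

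Let $\mathcal D=\{\pm1\}^n/\sqrt n$. Fix $v_0\in\mathcal D$ and a unit vector $v_1\perp v_0$. Put $a_i=3\rho v_i$ and $\tau=\|T(a_0)-T(a_1)\|>0$. The triangles $(x,a_0,a_1)$ show that

$$\|T(x)-T(a_1)\|\asymp\tau,\qquad x\in U_\rho.$$

The triangles $(x,y,a_1)$ then show that $\|T(x)-T(y)\|\asymp\tau$ whenever $x,y\in U_\rho$, $x-y$ is parallel to $v_0$, and $\|x-y\|\geqslant\rho/2$.

Let $\mathcal Z=(\varepsilon/\sqrt n)\mathbb Z^n$. Fix a smooth function $w$ with $0\leqslant w\leqslant1$, equal to 1 on $U_{\rho/2}$ and to 0 outside $U_{3\rho/4}$. For $e\in\mathcal D$ write

$$S_e(z)=2\varepsilon e^{\mathrm T}\bigl(T(z+\varepsilon e)-T(z)\bigr),\qquad W=\sum_{z\in\mathcal Z}w(z)\asymp\varepsilon^{-n},\qquad\langle F\rangle=\frac1W\sum_{z\in\mathcal Z}w(z)F(z).$$

The positive numbers $S_e$ telescope along each chain $z+\varepsilon e\mathbb Z$. There are $O(\varepsilon^{1-n})$ chains meeting $U_\rho$, so

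$$\frac1W\sum_{z\in\mathcal Z\cap U_{0.9\rho}}S_e(z)=O(\varepsilon^2\tau).\tag{15}$$

For $e=v_0$, the number of chains meeting $U_{\rho/4}$ is of order $\varepsilon^{1-n}$. Each contains a segment of length at least $\rho/2$ inside $U_{\rho/2}$. Hence

$$\bar S:=\max_{e\in\mathcal D}\langle S_e\rangle\asymp\varepsilon^2\tau.$$

Let $v\in\mathcal D$ attain this maximum. Put $j_0=\lceil k^{-1/16}/\varepsilon\rceil$ and $r_0=j_0\varepsilon$, so that $r_0\to0$. Since $w$ is Lipschitz, (15) shows that a lattice shift $p$ with $\|p\|\leqslant2r_0$ changes $\langle S_e\rangle$ by $O(r_0\bar S)$. For all such shifts and large $k$,

$$\langle S_e(\cdot+p)\rangle\leqslant2\bar S,\qquad\langle S_v(\cdot+p)\rangle\geqslant\bar S/2.\tag{16}$$

*Step 3. The fields.* The Khinchin inequality gives

$$2^{-n}\sum_{e\in\mathcal D}|e^{\mathrm T}u|\geqslant\|u\|/\sqrt{3n}.$$

By duality, the set $\{2^{-n}\sum_e\beta_ee:|\beta_e|\leqslant1\}$ contains $U_{1/\sqrt{3n}}$. Choose the coefficients measurably and mollify them with a narrow symmetric kernel. This gives smooth functions $\beta_e:U_1\to[-1,1]$ with

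$$2^{-n}\sum_e\beta_e(u)\,e=\frac u{2\sqrt n}.$$

Put $\ell=k^{-1/8}$, $u(x)=x/\sqrt{\|x\|^2+\ell^2}$, and $G_e^0(x)=\beta_e(u(x))u(x)$. These fields are bounded by 1, and

$$2^{-n}\sum_e\partial_eG_e^0=\frac1{2\sqrt n}\sum_{i=1}^n\partial_i(u_iu)=\chi(\|x\|)\frac x{\|x\|}=:\Gamma(x),$$

where

$$\chi(r)=\frac1{2\sqrt n}\left(\frac{(n+1)r}{r^2+\ell^2}-\frac{2r^3}{(r^2+\ell^2)^2}\right)\geqslant\frac{n-1}{2\sqrt n}\,\frac r{r^2+\ell^2}.\tag{17}$$

The smooth radial field $\Gamma$ is a gradient. Its derivatives of order $j$ are $O(\ell^{-1-j})$.

Let $A_e$ denote averaging over the shifts $qe$, $|q|\leqslant\varepsilon$, and put $G_e=\bigl(\prod_{e'\ne e}A_{e'}\bigr)G_e^0$. For $z\in\mathcal Z$, let $\nu_z$ be uniform on the list

$$G_e(\cdot-z+\varepsilon e),\qquad-G_e(\cdot-z-\varepsilon e),\qquad e\in\mathcal D.$$

A central difference with step $\varepsilon e$ equals $2\varepsilon A_e\partial_e$. The mean of $\nu_z$ is therefore the gradient

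$$g_z'=\varepsilon\Bigl(\prod_eA_e\Bigr)\Gamma(\cdot-z)=\varepsilon\,\Gamma(\cdot-z)+O(\varepsilon^2/\ell^2).\tag{18}$$

The first three derivatives of $g_z$ are $O(\varepsilon/\ell^3)=o(1)$, so (14) applies.

*Step 4. Two estimates of one sum.* For $G=G_e(\cdot-z')$ write $F_e(z,z')=\gamma_G(z+r_0v)-\gamma_G(z)$. Since $\gamma_{-G}=-\gamma_G$,

$$\mathcal I(z):=E_{\nu_z}\bigl(\gamma_G(z+r_0v)-\gamma_G(z)\bigr)=2^{-n-1}\sum_e\bigl(F_e(z,z-\varepsilon e)-F_e(z,z+\varepsilon e)\bigr).$$

Apply (14) to the $j_0$ steps from $z$ to $z+r_0v$. On each step $\|[T]\|\leqslant S/\varepsilon$, by (12). Together with (18) and $\varepsilon/\ell^2\to0$, this gives

$$\mathcal I(z)\geqslant\sum_{j=0}^{j_0-1}\bigl(\chi(j\varepsilon)-2\bigr)S_v(z+j\varepsilon v).$$

By (16) and (17), and since $n-1\geqslant n/2$,

$$\langle\mathcal I\rangle\geqslant\frac{\bar S}\varepsilon\left(\frac{n-1}{4\sqrt n}\log\frac{r_0}\ell-o(1)\right)\geqslant\frac{\bar S\sqrt n\,\log k}{130\,\varepsilon}.\tag{19}$$

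For the opposite estimate, shift the summation variable by $2\varepsilon e$ in the first term belonging to $e$. The average of $F_e(z,z-\varepsilon e)-F_e(z,z+\varepsilon e)$ becomes

$$\frac1W\sum_zw(z+2\varepsilon e)\bigl(F_e(z+2\varepsilon e,z+\varepsilon e)-F_e(z,z+\varepsilon e)\bigr)+\frac1W\sum_z\bigl(w(z+2\varepsilon e)-w(z)\bigr)F_e(z,z+\varepsilon e).$$

The difference in the first sum consists of four increments of one function $\gamma_G$, each over a step $\varepsilon e$. By (13) and (16), this term is at most $24\bar S/\delta$.

In the second sum the difference of weights is $O(\varepsilon)$, and $F_e$ consists of $j_0$ increments over steps $\varepsilon v$. By (13) and (15), this term is $O(r_0\bar S/\delta)$. Hence, for large $k$,

$$\langle\mathcal I\rangle\leqslant13\bar S/\delta.$$

Comparison with (19) gives $\varepsilon\geqslant\delta\sqrt n\,(\log k)/1690$, which contradicts (4). ∎

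## SUMMARY

A stochastic programming problem is considered over a convex class of densities, with uniformly quadratic growth at the minimum and a bounded set of solutions. The accuracy of an estimated goal function is the radius of its sublevel set through the true solution. In fixed dimension, some biased sample average attains the minimax accuracy up to a logarithmic factor. Under additional smoothness and interiority conditions the estimate can be chosen smooth and, with high probability, strongly convex on an inner ball; in one dimension the logarithm then disappears. For every $n\geqslant2$ a class is constructed on which, for large sample size $k$, every sample average loses a factor of order $\sqrt n\log k$.
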